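# Exact Convergence Conditions for the Momentum Estimator of Web Page Change Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A crawler can learn how often a web page changes from one bit per visit. Avrachenkov, Patil, and Thoppe proposed a stochastic heavy-ball scheme for this task. They proved that it converges almost surely when its two stepsizes are square-summable, non-summable, and either equal or on separated timescales.

We give a necessary and sufficient condition that applies to every deterministic stepsize and momentum schedule, with no monotonicity, regularity, or summability assumption. Convergence has probability zero or one, and a deterministic series test decides which. The same test characterizes almost sure convergence rates.

We then make the test explicit. In particular, the normalized ratio of the two stepsizes may fluctuate arbitrarily if its limit superior is below $\kappa_*=3.044\ldots$, and this constant cannot be increased. For polynomial stepsizes, we prove the convergence conjecture of the above authors. We also prove their rate conjecture, without logarithms, except at an endpoint where it can fail.

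## 1 Introduction

To schedule its visits well, a crawler needs to know the rate at which each page changes. However, a visit only reveals whether the page differs from the stored copy. Avrachenkov, Patil, and Thoppe [1] designed three online estimators for this situation. The hardest to analyze is stochastic approximation with momentum (SAM). It is a stochastic version of Polyak's heavy-ball method in which both the gradient and the noise grow with the iterate.

Their convergence result [1, Theorem 3] writes SAM as a position update with stepsize $\beta_k$ and a velocity update with stepsize $\gamma_k$. Both sequences must be square-summable and non-summable, and either $\beta_k=\gamma_k$ or $\beta_k/\gamma_k\to0$. Larger stepsizes and the convergence rate were left as conjectures.

The theory of stochastic momentum now covers fixed momentum [2, 3], slowly varying momentum bounded away from one [4], and several structured schedules, including ones with momentum tending to one [5–9]. These works give sufficient conditions, or conditions that are sharp for a worst-case noise. To our knowledge, none decides whether a given, arbitrary schedule converges.

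We answer that question for SAM. Our main result is a deterministic criterion in terms of the impulse response of the noise-free recursion. It extends to quadratic objectives in any dimension and to any finite number of momentum terms.

Section 2 describes the model and summarizes the results. Section 3 contains the theorems, their proofs, and a comparison with earlier work. Section 4 concludes. The maximal inequality behind the main theorem is proved in the Appendix.

## 2 Setup, Goal, and Key Contributions

**Setup**: The model is that of [1]. Page changes and crawls are independent Poisson processes with rates $\Delta>0$ (unknown) and $p>0$ (known). Let $I_k$ indicate that crawl $k$ finds a change, and put $a=p/(\Delta+p)$. The $I_k$ are then IID Bernoulli variables with mean $1-a$. Given numbers $z_{-1},z_0$ and deterministic $\eta_k>0$, $\zeta_k\in\mathbb R$, the SAM estimator is
$$z_{k+1}=z_k+\eta_k[I_{k+1}(z_k+p)-z_k]+\zeta_k(z_k-z_{k-1}).$$
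Its error $x_k=z_k-\Delta$ satisfies
$$x_{k+1}=x_k-a\eta_kx_k+\zeta_k(x_k-x_{k-1})+\eta_kM_{k+1},\tag{1}$$
where $M_{k+1}=(I_{k+1}-1+a)(z_k+p)$ is a martingale difference for $\mathcal F_k=\sigma(I_1,\dots,I_k)$.

A *free solution from time $m$* is a sequence indexed by $n\ge m-1$ that satisfies (1), without the last term, for all $k\ge m$. The *impulse response* $G(\cdot,k)$ is the free solution from time $k+1$ with $G(k,k)=0$ and $G(k+1,k)=\eta_k$. We set $G(n,k)=0$ for $n\le k$, and $V_n=\sum_kG(n,k)^2$.

The letters $c,C$ denote positive constants that do not depend on time indices and may change from line to line. The symbol $\asymp$ means that the ratio of the two sides lies between two such constants for large indices.

**Goal**: Determine, for every schedule, whether $z_n\to\Delta$ almost surely (a.s.), and at what rate.

**Key Contributions**:

- *Arbitrary stepsizes.* Theorem 1 gives a zero–one law and an exact test for $z_n-\Delta=o(\rho_n)$, for every schedule and every bounded positive sequence $\{\rho_n\}$.
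- *An explicit criterion.* Theorem 3 reduces the test to one series in the stepsizes. It covers a class of schedules much larger than that of [1, Theorem 3].
- *A sharp constant.* Theorem 7 shows that the bound on the stepsize ratio in Theorem 3 is optimal, even among monotone, square-summable stepsizes.
- *Polynomial stepsizes.* Theorem 8 settles the two conjectures of [1].

## 3 Analysis of the SAM Estimator

We use the following observation throughout. At times $(m+1,m+2)$, the responses $G(\cdot,m)$ and $G(\cdot,m+1)$ take the linearly independent values $(\eta_m,*)$ and $(0,\eta_{m+1})$. Hence:

**(S)** Every free solution from a time at most $m+2$ agrees, for $n\ge m+1$, with a fixed linear combination of $G(n,m)$ and $G(n,m+1)$.

### 3.1 Arbitrary Stepsizes

Fix a bounded positive sequence $\{\rho_n\}$; the choice $\rho_n\equiv1$ corresponds to plain convergence. Let $g(n,k)=G(n,k)/\rho_n$ and $\ell(u,t)=\min\{|u|,tu^2\}$. For a finite interval $J$ of nonnegative integers, define
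$$\Psi_J(t)=\sup_n\sum_{k\in J}\ell(g(n,k),t),\qquad T_\epsilon(J)=\sup\{t\ge0:\Psi_J(t)\le\epsilon\}\in[0,\infty].$$
Consider the following conditions.

**(C1)** $\lim_n g(n,k)=0$ for every $k$.

**(C2)** $\sum_je^{-T_\epsilon(J_j)}<\infty$ for every $\epsilon>0$ and every partition $\{J_j\}$ of $\{0,1,\dots\}$ into finite intervals.

**Theorem 1.** *Let $\eta_k>0$, $\zeta_k\in\mathbb R$, and $z_{-1},z_0$ be arbitrary.*

1. *The event $\{z_n-\Delta=o(\rho_n)\}$ has probability one if (C1) and (C2) hold, and probability zero otherwise.*
2. *$\mathbb Ex_n^2\to0$ if and only if $V_n\to0$, and then $\mathbb Ex_n^2\asymp V_n$. If $z_n\to\Delta$ a.s., then $V_n\to0$ and $\mathbb E|x_n|\asymp\sqrt{V_n}$.*

*Remark 2.* Condition (C1) says that each single observation is forgotten. Condition (C2) says that large deviations of blocks of observations are summably rare. Neither involves the initial values, and boundedness of the iterates is not assumed.

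*Proof of Theorem 1.* Put $c_0=\Delta+p$. Let $\rho_nF_m(n)$, as a sequence in $n$, be the free solution from time $m$ with initial values $(x_{m-1},x_m)$. By linearity,
$$F_l(n)=F_m(n)+\sum_{k=m}^{l-1}g(n,k)M_{k+1}\quad(m\le l\le n),\qquad F_n(n)=x_n/\rho_n.\tag{2}$$

*Sufficiency.* By (C1) and (S), $\lim_nF_N(n)=0$ for each $N$. Proposition 12 in the Appendix gives, for each $\epsilon\in(0,1]$, numbers $\delta_N(\epsilon)\to0$ such that
$$\mathbb P\Big(\sup_n\Big|\sum_{k\ge N}g(n,k)y_k\Big|>360\epsilon\Big)\le\delta_N(\epsilon)\tag{3}$$
whenever $y_k$ is $\mathcal F_{k+1}$-measurable, $|y_k|\le1$, and $\mathbb E[y_k|\mathcal F_k]=0$. We apply this twice with $y_k=M_{k+1}\mathbf 1\{|z_k+p|\le R\}/R$.

First let $\bar\rho=\sup_n\rho_n$, choose $\epsilon$ with $360\epsilon\bar\rho\le1/2$, and take the $\mathcal F_N$-measurable value
$$R=2c_0+2\bar\rho\sup_{n\ge N}|F_N(n)|.$$
Outside the event in (3), if $|z_k+p|\le R$ for $N\le k<n$, then (2) gives
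$$|z_n+p|\le c_0+\bar\rho\,(|F_N(n)|+360\epsilon R)\le R.$$
By induction, the iterates are bounded with probability at least $1-\delta_N(\epsilon)$. Since $N$ is arbitrary, they are bounded a.s.

Now take $R$ deterministic and $\epsilon$ arbitrary. On $\{\sup_k|z_k+p|\le R\}$, (2) and (3) give $\limsup|x_n|/\rho_n\le360\epsilon R$ outside an event of probability at most $\delta_N(\epsilon)$. Let $N\to\infty$, then $\epsilon\to0$, then $R\to\infty$.

*Necessity of (C1).* Suppose that $\Omega_0=\{x_n=o(\rho_n)\}$ has positive probability. Let $H_k$ be the point of $[c_0/2,2c_0]$ nearest to $z_k+p$, and now let $y_k=(I_{k+1}-1+a)H_k/(2c_0)$. Then
$$|y_k|\le1,\qquad\mathbb E[y_k|\mathcal F_k]=0,\qquad\mathbb E[y_k^2|\mathcal F_k]\ge v:=a(1-a)/16.\tag{4}$$
On $\Omega_0$, we have $M_{k+1}=2c_0y_k$ for all large $k$. For $n\ge m$, set
$$Y_{m,n}=F_m(n)+2c_0\sum_{k\ge m}g(n,k)y_k,\qquad S_{m,n}^2=F_m(n)^2+\sum_{k\ge m}g(n,k)^2.$$
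Given $\mathcal F_m$, the second moment of $Y_{m,n}$ is at least $cS_{m,n}^2$. By the Azuma–Hoeffding inequality, its fourth moment is at most $CS_{m,n}^4$. The Paley–Zygmund inequality therefore yields a constant $c_1>0$ with $\mathbb P(|Y_{m,n}|\ge c_1S_{m,n}|\mathcal F_m)\ge c_1$.

Fix $\epsilon>0$ and define
$$A_m=\Omega_0\cap\{H_k=z_k+p\text{ and }|x_k|\le\epsilon\rho_k\text{ for all }k\ge m\},$$
$$A_m'=\{\mathbb P(A_m|\mathcal F_m)>1-c_1/2\}.$$
The events $A_m$ increase to $\Omega_0$. By Lévy's zero–one law, almost every point of $\Omega_0$ lies in $A'_m$ for all large $m$. Also, $Y_{m,n}=x_n/\rho_n$ on $A_m$. Hence, on $A_m'$ and for all $n\ge m$,
$$\mathbb P\big(A_m\cap\{|x_n|/\rho_n\ge c_1S_{m,n}\}\,\big|\,\mathcal F_m\big)\ge c_1/2.\tag{5}$$
Since $S_{m,n}$ is $\mathcal F_m$-measurable, this forces $S_{m,n}\le\epsilon/c_1$ on $A'_m$. As $\epsilon$ is arbitrary,
$$\sup_{n\ge m}|F_m(n)|\to0\quad\text{a.s. on }\Omega_0\text{ as }m\to\infty.\tag{6}$$
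Next, fix $m$ with $\mathbb P(A_m')>0$. Since $x_n/\rho_n\to0$ on $A_m$, (5) implies that the deterministic quantity $\sum_{k\ge m}g(n,k)^2$ tends to zero. By (S),
$$\sum_kg(n,k)^2\to0.\tag{7}$$
In particular, (C1) holds.

*Necessity of (C2).* Keep the assumption $\mathbb P(\Omega_0)>0$. Suppose that $\sum_je^{-T_j}=\infty$, where $T_j=T_\epsilon(J_j)$ and the $J_j$ are listed in increasing order. Discard the indices with $T_j=\infty$. By (C1), $\Psi_{J_j}$ is continuous and its defining supremum is attained. So there is $n_j>m_j:=\min J_j$ with
$$\sum_{k\in J_j}\ell(g(n_j,k),T_j)=\epsilon.$$

Let $Z_j=\sum_{k\in J_j}g(n_j,k)y_k$. Fix $\delta\in(0,1/2]$ with $\delta^2\epsilon\le1$, and let $\mathbb Q_j$ have density
$$L_j=\prod_{k\in J_j}(1+\mu_ky_k),\qquad\mu_k=\delta\operatorname{sgn}(g(n_j,k))\min\{1,T_j|g(n_j,k)|\}.$$
Under $\mathbb Q_j$, the conditional mean of $y_k$ is $\mu_k\mathbb E[y_k^2|\mathcal F_k]$. Thus $Z_j$ is the sum of a drift of at least $v\delta\epsilon$ and a martingale part with variance at most $\sum_kg(n_j,k)^2$. By (7) and Chebyshev's inequality, the event $E_j=\{Z_j\ge v\delta\epsilon/2\}$ satisfies $\mathbb Q_j(E_j|\mathcal F_{m_j})\ge1/2$ for large $j$. On the other hand,
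$$\mathbb E[L_j^2|\mathcal F_{m_j}]\le\exp\Big(\sum_{k\in J_j}\mu_k^2\Big)\le e^{\delta^2\epsilon T_j}\le e^{T_j}.$$
The Cauchy–Schwarz inequality now gives $\mathbb P(E_j|\mathcal F_{m_j})\ge e^{-T_j}/4$. By the conditional Borel–Cantelli lemma, infinitely many $E_j$ occur a.s.

However, let $l_j=\min\{n_j,1+\max J_j\}$. On $\Omega_0$, (2) gives $2c_0Z_j=F_{l_j}(n_j)-F_{m_j}(n_j)$ for large $j$, and this tends to zero by (6). This contradiction proves Statement 1.

*Statement 2.* Let $d_n$ be the free solution with initial values $(x_{-1},x_0)$. Orthogonality gives
$$\mathbb Ex_n^2=d_n^2+a(1-a)\sum_kG(n,k)^2\,\mathbb E(z_k+p)^2.$$
By (S), $d_n^2\le CV_n$, and $V_n\asymp\sum_{k\ge m}G(n,k)^2$ for each fixed $m$. If $\mathbb Ex_n^2\to0$, then $\mathbb E(z_k+p)^2\to c_0^2$, so $\mathbb Ex_n^2\asymp V_n$. If $V_n\to0$, the bound $\mathbb Ex_n^2\le CV_n(1+\max_{k<n}\mathbb Ex_k^2)$ shows first that $\mathbb Ex_n^2$ is bounded and then that it tends to zero.

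Finally, if $z_n\to\Delta$ a.s., then (7) and (5) with $\rho_n\equiv1$ give $V_n\to0$ and $\mathbb E|x_n|\ge c\sqrt{V_n}$. The matching upper bound follows from $\mathbb Ex_n^2\asymp V_n$. ∎

### 3.2 An Explicit Criterion

We now use the parametrization of [1]:
$$\zeta_k=\frac{\beta_k-\omega\eta_k}{\beta_{k-1}},\qquad\gamma_k=\frac{\eta_k}{\beta_k},\qquad\omega>0,\ \beta_k>0.$$
Every schedule with $\zeta_k\ge0$ has this form, since one can solve recursively for $\beta_k$. Put
$$s_k=\omega\gamma_k,\qquad b_k=\frac{a\beta_k}{\omega},\qquad q_k=\frac{b_k}{s_k}=\frac{a\beta_k}{\omega^2\gamma_k}.$$
In Sections 3.2–3.4, we assume that $\beta_k\to0$ and that $s_k\le1$ for large $k$.

For $K>1/4$, let
$$\nu=\sqrt{4K-1},\qquad t_K=2(\pi-\arctan\nu)/\nu,\qquad r(K)=\sqrt K\,e^{-t_K/2}.$$
The function $r$ increases strictly from $0$ to $\infty$. Let $\kappa_*=3.044\ldots$ be the solution of $r(K)=1$. We consider three regimes.

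- **(R1)** $\limsup q_k<\kappa_*$.
- **(R2)** $q_k$ has a finite positive limit.
- **(R3)** $q_k\to\infty$ and $s_k^{-1}\log(q_k/q_{k-1})\to\chi\in[0,2)$.

In (R1) and (R2), set
$$\lambda_k=\beta_k,\qquad\theta_k=\eta_k(1+\zeta_{k+1}+\zeta_{k+1}\zeta_{k+2}+\cdots).$$
In (R3), set $\lambda_k=\gamma_k$ and $\theta_k=\sqrt{\eta_k}$. Let $\Lambda_n=\sum_{k<n}\lambda_k$ and $D_j=\{k:j\le\Lambda_k<j+1\}$. For a finite set $J$, define
$$\psi_J(t)=\sum_{k\in J}\ell(\theta_k/\rho_k,t),\qquad\tau_\epsilon(J)=\sup\{t\ge0:\psi_J(t)\le\epsilon\}.$$
Clearly,
$$\tau_\epsilon(J)\ge\epsilon\Big/\sum_{k\in J}(\theta_k/\rho_k)^2.\tag{8}$$

**Theorem 3.** *Suppose that (R1), (R2), or (R3) holds.*

1. *If $\sum_k\lambda_k<\infty$, then $\mathbb P(z_n\to\Delta)=0$.*
2. *Let $\sum_k\lambda_k=\infty$ and $\log(\rho_{k+1}/\rho_k)=o(\lambda_k)$. Then $z_n-\Delta=o(\rho_n)$ a.s. if and only if*
$$\sum_je^{-\tau_\epsilon(D_j)}<\infty\quad\text{for every }\epsilon>0.\tag{C3}$$
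3. *If $\{\beta_k\}$ and $\{\gamma_k\}$ are nonincreasing, then $z_n\to\Delta$ a.s. if and only if*
$$\Lambda_n\to\infty\quad\text{and}\quad\beta_n\log\Lambda_n\to0.$$

*Remark 4.* This contains [1, Theorem 3]. The two-timescale case there lies in (R1), and the one-timescale case lies in (R2). In both regimes $\theta_k\le C\gamma_k$, as shown below. Hence (8) and $e^{-t}\le1/t$ show that $\sum\gamma_k^2<\infty$ implies (C3) with $\rho_n\equiv1$.

*Remark 5.* Since $a<1$, any schedule with $\limsup\beta_k/\gamma_k\le\kappa_*\omega^2$ lies in (R1), whatever the unknown $\Delta$ is.

The proof rests on two-sided estimates of $G$.

**Proposition 6.** *In each regime, if $\sum\lambda_k=\infty$, then the following hold.*

**(G1)** *$|G(n,k)|\le C\theta_ke^{-c(\Lambda_n-\Lambda_k)}$ for all large $k$ and all $n>k$.*

**(G2)** *For each large $j$, there is a set $N_j$ of at most $C$ indices $n$, all with $j\le\Lambda_n\le j+C$, such that $\max_{n\in N_j}|G(n,k)|\ge c\theta_k$ for every $k\in D_j$.*

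*Proof.* All indices below are large. With $w_k=(x_k-x_{k-1})/b_{k-1}$, a free solution satisfies
$$w_{k+1}=(1-s_k)w_k-s_kx_k,\qquad x_{k+1}=x_k+b_kw_{k+1}.\tag{9}$$
The matrix of this step, acting on $(x,w)$, is $W_k=(I+b_kN)(I+s_kA_0)$, where
$$N=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad A_q=\begin{pmatrix}0&q\\-1&-1\end{pmatrix}.$$
For $G(\cdot,k)$, the state at time $k+1$ is $(\eta_k,s_k/a)$.

*Contraction in (R1) and (R2).* We construct a norm with
$$\|W_k\|\le e^{-cb_k}.\tag{10}$$
In (R2), $W_k=e^{s_kA_q}+o(s_k)$, where $q=\lim q_k$. The matrix $A_q$ is Hurwitz, so some norm has $\|e^{tA_q}\|\le e^{-ct}$. This gives (10).

In (R1), choose $K$ with $\max\{1,\limsup q_k\}<K<\kappa_*$. Let $u=(1,-1)$ and write $e^{tA_K}u=(X(t),-Y(t))$. Solving the ODE gives
$$Y(t)=e^{-t/2}\big(\cos(\nu t/2)+\nu^{-1}\sin(\nu t/2)\big),\qquad X=Y+Y',\qquad X'=-KY.$$
Thus $X$ decreases from $1$ to $X(t_K)=-r(K)>-1$. Its later extrema have moduli $r(K)e^{-\pi i/\nu}$, $i=1,2,\dots$. So $|X(t)|<1$ for $t>0$. Also, $X'(0)<0$ and $|X(t)|\le Ce^{-t/2}$. Hence there is $c\in(0,1/2)$ with $e^{ct}|X(t)|\le1$ for all $t\ge0$.

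Let $\mathcal K$ be the closed convex hull of $\{\pm e^{ct}e^{tA_K}u:t\ge0\}$. It is compact and symmetric. It has nonempty interior because $A_K$ has no real eigenvector. In the norm with unit ball $\mathcal K$, we have $\|e^{tA_K}\|\le e^{-ct}$.

The matrix $P=I+A_0$ maps $(x,w)$ to $xu$, and $|x|\le1$ on $\mathcal K$. Hence $\|P\|\le1$, and by convexity $\|I+sA_0\|\le1$ for $s\in[0,1]$. Let $\sigma=b_k/K\le s_k$ and $s'=(s_k-\sigma)/(1-\sigma)\in[0,1]$. Since $A_0^2=-A_0$,
$$W_k=(I+b_kN)(I+\sigma A_0)(I+s'A_0)=\big(e^{\sigma A_K}+O(b_k^2)\big)(I+s'A_0).$$
This proves (10).

*Short-time estimates.* Let $B_n=\sum_{j<n}b_j$, $\pi_{k,j}=\prod_{i=k+1}^j(1-s_i)$, and
$$G_0(n,k)=\eta_k\sum_{j=k}^{n-1}\zeta_{k+1}\cdots\zeta_j=\frac{s_k}a\sum_{j=k}^{n-1}b_j\pi_{k,j}.$$
This is the impulse response of (1) with the term $-a\eta_kx_k$ removed. Variation of constants gives
$$G(n,k)=G_0(n,k)-a\sum_{i=k+1}^{n-1}G_0(n,i)G(i,k).$$
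Since $\sum_{i=k}^js_i\pi_{i,j}\le1$, we have
$$a\sum_{i=k}^{n-1}G_0(n,i)\le B_n-B_k.\tag{11}$$
As $G_0(n,k)$ is nondecreasing in $n$, induction on $n$ yields
$$\tfrac23G_0(n,k)\le G(n,k)\le G_0(n,k)\quad\text{whenever }B_n-B_k\le\tfrac13.\tag{12}$$
These estimates use only $0<s_i\le1$.

*Conclusion in (R1) and (R2).* Let $K$ bound $q_k$. Telescoping gives, for $n>k$,
$$\sum_{j\ge n}b_j\pi_{k,j}\le K\sum_{j\ge n}s_j\pi_{k,j-1}\le K\pi_{k,n-1}.\tag{13}$$
In particular, $\theta_k=G_0(\infty,k)\le s_k(b_k+K)/a\le C\gamma_k$.

Call $n$ a *probe* for $k$ if $1/6\le B_n-B_k\le1/3$. At a probe, $aG_0(n,k)\ge s_k\pi_{k,n-1}/6$. So (13) gives
$$G_0(n,k)\le\theta_k\le(1+6K)G_0(n,k).\tag{14}$$
By (9) and (12), the velocity of $G(\cdot,k)$ at a probe satisfies $|w_n|\le s_k\pi_{k,n-1}/a+\theta_k\le7\theta_k$. Using (12) up to the first probe and (10) afterwards proves (G1).

Because $b_k\to0$, every large $k$ has a probe among the times $\min\{n:B_n\ge i/12\}$, $i\in\mathbb N$. Let $N_j$ consist of those times that are probes for some $k\in D_j$. Since $B_n=a\Lambda_n/\omega$, there are boundedly many of them. Now (12) and (14) give (G2).

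*Regime (R3).* Let $h_k=\sqrt{b_ks_k}=\sqrt{a\eta_k}$, $\tilde w_k=\sqrt{q_{k-1}}\,w_k$, and $v_k=(x_k,\tilde w_k)$. Define $\alpha_k$ by
$$1-\alpha_ks_k=(1-s_k)\sqrt{q_k/q_{k-1}},$$
so that $\alpha_k\to\alpha:=1-\chi/2$. Then (9) becomes
$$\tilde w_{k+1}=(1-\alpha_ks_k)\tilde w_k-h_kx_k,\qquad x_{k+1}=x_k+h_k\tilde w_{k+1}.$$
Put $e_k=|\alpha_k-\alpha|+b_k+q_k^{-1/2}$, which tends to zero. Using $s_k\le h_k\le b_k$ and $h_k^2=s_kb_k$, we get
$$|v_{k+1}|^2=|v_k|^2-2\alpha s_k\tilde w_k^2+O(s_ke_k)|v_k|^2,$$
$$x_{k+1}\tilde w_{k+1}=x_k\tilde w_k+h_k(\tilde w_k^2-x_k^2)+O(s_k)|v_k|^2.$$
Also, $h_kq_k^{-1/2}=s_k$ and $q_k^{-1/2}-q_{k-1}^{-1/2}=O(s_ke_k)$. Hence $\mathcal E_k=|v_k|^2+\alpha q_{k-1}^{-1/2}x_k\tilde w_k$ satisfies
$$\mathcal E_k=(1+O(e_k))|v_k|^2,\qquad\mathcal E_{k+1}=\big(1-\alpha s_k+O(s_ke_k)\big)\mathcal E_k.\tag{15}$$
For $G(\cdot,k)$, we have $|v_{k+1}|\asymp\theta_k$. Since $\alpha>0$, (15) proves (G1).

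Let $n'$ be the first index with $\sum_{n\le i<n'}h_i\ge1$. Each step has matrix $I+h_iU+o(h_i)$, where $U=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. So $v_{n'}=(e^U+o(1))v_n$. As $e^U$ is a rotation by one radian,
$$|x_n|+|x_{n'}|\ge c|v_n|.\tag{16}$$
Take $n=\min D_{j+1}$ and $N_j=\{n,n'\}$. For $k\in D_j$, (15) gives $|v_n|\ge c\theta_k$, so (G2) follows. ∎

The derivations of (15) and (16) apply to any finite $\chi$. We use this in Section 3.4.

*Proof of Theorem 3.* *Statement 1.* In (R3), $\sum s_k<\infty$ would make $\log q_k$ bounded, so this case does not occur. In the other regimes, if $\sum b_k<\infty$, then (12) gives $G(n,k)\ge2\eta_k/3$ for all large $k$ and all $n>k$. Thus (C1) fails.

*Statement 2.* By the assumption on $\rho_n$, (G1) and (G2) remain true with $g$ and $\theta_k/\rho_k$ in place of $G$ and $\theta_k$. In particular, (C1) holds, by (S). From (G2), $\psi_{D_j}\le C\Psi_{D_j}$, so (C2) implies (C3).

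Conversely, assume (C3). Summing the geometric factors in (G1) gives $\Psi_J\le C\max_j\psi_{J\cap D_j}$ whenever $\min J$ is large. Therefore,
$$e^{-T_{C\epsilon}(J)}\le\sum_je^{-\tau_\epsilon(J\cap D_j)}.\tag{17}$$
For large $j$, $\tau:=\tau_\epsilon(D_j)\ge1$. Let $S\subset D_j$ have $\tau':=\tau_\epsilon(S)<\infty$. Then $\tau'\ge\tau$ and $\epsilon=\psi_S(\tau')\le(\tau'/\tau)\psi_S(\tau)$. Since $te^{-t}$ decreases on $[1,\infty)$,
$$e^{-\tau'}\le\frac{\tau}{\tau'}e^{-\tau}\le\frac{\psi_S(\tau)}{\epsilon}e^{-\tau}.$$
For any partition $\{J_i\}$, it follows that $\sum_ie^{-\tau_\epsilon(J_i\cap D_j)}\le e^{-\tau_\epsilon(D_j)}$. Together with (17), this gives (C2). Theorem 1 now applies.

*Statement 3.* We may assume $\Lambda_n\to\infty$. Take $\rho_n\equiv1$, and let $k_j=\min D_j$ and $\bar\beta_j=\beta_{k_j}$. In (R1) and (R2), monotonicity gives, for a probe $n$ of $k$,
$$b_n\big(1-(1-s_k)^{n-k}\big)\le aG_0(n,k)\le b_ks_k/s_n,\qquad(n-k)s_k\ge\frac1{6K}.$$
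By (14),
$$c\beta_n\le\theta_k\le C\beta_k\gamma_k/\gamma_n.\tag{18}$$
Moreover, (11) and (14), summed over $n\in N_j$, give $\sum_{k\in D_j}\theta_k\le C$.

Choose an integer $L\ge1$ so that all probes of indices in $D_j$ are at most $k_{j+L}$; in (R3), take $L=1$. Say that $\beta$ *drops* at $j$ if $\beta_{k_j}>2\beta_{k_{j+L}}$, and similarly for $\gamma$. Call $j$ *exceptional* if $\beta$ drops or, in (R1) and (R2), if $\gamma$ drops.

At a drop, $\beta_{k_j}\le2(\beta_{k_j}-\beta_{k_{j+L}})$. Hence $\beta_{k_j}$ is summable over the drops of $\beta$, and likewise $\gamma_{k_j}$ over the drops of $\gamma$. Consider the quantity $\bar\beta_j+\sum_{k\in D_j}\theta_k^2$. In (R1) and (R2), it is at most $C\gamma_{k_j}$, and by (18) it is at most $C\bar\beta_j$ when $\gamma$ does not drop. In (R3), it is always at most $C\bar\beta_j$. It is therefore summable over exceptional $j$. By (8) and $e^{-t}\le1/t$, these $j$ contribute a finite amount both to (C3) and to $\sum_je^{-\epsilon/\bar\beta_j}$.

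For the other large $j$, (18), or the definition of $\theta_k$ in (R3), gives
$$\theta_k^2\asymp\bar\beta_j\lambda_k,\qquad\theta_k\ge c\lambda_k\qquad(k\in D_j).\tag{19}$$
Thus $c\min\{1,t\bar\beta_j\}\le\psi_{D_j}(t)\le Ct\bar\beta_j$, and $\tau_\epsilon(D_j)\asymp\epsilon/\bar\beta_j$ uniformly for small $\epsilon$. So (C3) holds exactly when $\sum_je^{-\epsilon/\bar\beta_j}<\infty$ for all $\epsilon>0$. A summable nonincreasing sequence is $o(1/j)$, so this is equivalent to $\bar\beta_j\log j\to0$, that is, to $\beta_n\log\Lambda_n\to0$. ∎

### 3.3 Sharpness of the Constant

**Theorem 7.** *For every $K>\kappa_*$, there are nonincreasing, non-summable, square-summable sequences $\{\beta_k\}$ and $\{\gamma_k\}$, with $0<\zeta_k<1$ and $\limsup q_k=K$, such that $\mathbb P(z_n\to\Delta)=0$ for all initial values.*

*Proof.* The rank-one matrix $e^{t_KA_K}P$ has eigenvalues $0$ and $X(t_K)=-r(K)<-1$. Also, $e^{LA_0}=P+e^{-L}(I-P)\to P$ as $L\to\infty$. We can therefore choose $L$ large and then $\delta\in(0,1)$ small so that $\Pi=e^{t_KA_K}e^{LA_\delta}$ has one real eigenvalue of modulus greater than one and another of modulus less than one.

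Let $\sigma_j=\frac12(\delta/K)^j$. Period $j\ge0$ of the schedule has two phases:

- $\lceil L/\sigma_j\rceil$ steps with $(s_k,b_k)=(\sigma_j,\delta\sigma_j)$, so that $q_k=\delta$;
- $\lceil t_K/\sigma_{j+1}\rceil$ steps with $(s_k,b_k)=(\sigma_{j+1},\delta\sigma_j)$, so that $q_k=K$.

Take $\beta_{-1}=\beta_0$. Both sequences are nonincreasing, and $\zeta_k=(1-s_k)b_k/b_{k-1}\in(0,1)$. Period $j$ adds at least $\delta L$ to each of $\sum s_k$ and $\sum b_k$. It adds $O(\sigma_j)$ to $\sum(s_k^2+b_k^2)$.

The product $\Pi_j$ of the matrices $W_k$ over period $j$ tends to $\Pi$. Use coordinates $(\xi_1,\xi_2)$ in an eigenbasis of $\Pi$, with the expanding direction first. For large $j$, $\Pi_j$ preserves the cone $\{|\xi_2|\le|\xi_1|\}$ and, on it, multiplies $|\xi_1|$ by at least a fixed factor greater than one. So (9) has an unbounded solution. Its $x$-component is unbounded, because by (9) a bounded $x$ forces a bounded $w$. By (S), (C1) fails, and Theorem 1 completes the proof. ∎

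### 3.4 Polynomial Stepsizes

**Theorem 8.** *For $k\ge0$, let $\beta_k=(k+1)^{-\beta}$ and $\eta_k=(k+1)^{-\eta}$, where $0<\beta\le\eta$. If $\eta=\beta$, assume $\omega\le1$.*

1. *$z_n\to\Delta$ a.s. if and only if $\beta\le1$ and either $\eta<1+\beta$, or $\eta=1+\beta$ and $2\omega>1-\beta$.*
2. *If $\beta<1$ and $\eta<1+\beta$, then*
$$0<\limsup_n n^{\beta/2}\,\mathbb E|z_n-\Delta|<\infty,\qquad0<\limsup_n\frac{|z_n-\Delta|}{\sqrt{n^{-\beta}\log n}}<\infty\quad\text{a.s.}$$
3. *If $\beta=1$ and $\eta<2$, then for every $L>1$ there is $c>0$ with $\mathbb E|z_n-\Delta|\ge cn^{-La/\omega}$ for large $n$.*

*Remark 9.* Statement 1 includes the range $\beta\le1/2$, $\beta<\eta\le2\beta$ conjectured in [1, Section 2]. It also gives convergence for $2\beta<\eta<1+\beta$, where [1, Remark 6] expected divergence. Statement 2 proves the $\tilde O(n^{-\beta/2})$ rate conjectured in [1, Remark 8] when $\beta<1$. Statement 3 disproves that conjecture at $\beta=1$ when $\omega>2a$.

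*Proof of Theorem 8.* *Statement 1.* In the stated region, the cases $\eta<2\beta$, $\eta=2\beta$, and $\eta>2\beta$ fall under (R1), (R2), and (R3), respectively. In the last case, $\chi=0$ if $\eta<1+\beta$, and $\chi=(1-\beta)/\omega$ if $\eta=1+\beta$. Statement 3 of Theorem 3 gives convergence. Outside the region, (C1) fails for one of the following reasons.

- If $\beta>1$, then $\sum b_k<\infty$ and (12) applies as before.
- If $\eta>1+\beta$, then $\sum s_k<\infty$. Since $\det W_k=1-s_k$, two independent solutions of (9), started late enough, have determinant bounded away from zero. If both $x$-components tended to zero, both $w$-components would be bounded and the determinant would tend to zero.
- If $\eta=1+\beta$ and $2\omega\le1-\beta$, then $\alpha\le0$ in (15). Here $s_k=O(1/k)$ and $e_k=O(k^{-c})$, so $\sum s_ke_k<\infty$. Thus $\mathcal E_k$ stays bounded away from zero for a nonzero solution started late enough. By (16), its $x$-component does not tend to zero.

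*Statement 2.* Here $\lambda_k=(k+1)^{-\max\{\beta,\eta-\beta\}}$, with exponent below one. Hence $k_{j+1}/k_j\to1$ and $\log k_j\asymp\log j$, and (19) holds for all large $j$. From (S), (G1), and $\log(\beta_k/\beta_{k+1})=o(\lambda_k)$,
$$V_n\le C\sum_{k<n}\beta_k\lambda_ke^{-2c(\Lambda_n-\Lambda_k)}\le C\beta_n.$$
From (G2), $\sum_{n\in N_j}V_n\ge c\bar\beta_j$. Statement 2 of Theorem 1 now gives the first claim.

For the second, take $\rho_n=\phi_n\sqrt{\beta_n\log(n+2)}$. If $\phi_n\equiv1$, then $(\theta_k/\rho_k)^2\asymp\lambda_k/\log j$ on $D_j$. Since $\lambda_k\log j\to0$ there, $\psi_{D_j}(\log j)\ge c$. So $\tau_\epsilon(D_j)\le\log j$ for small $\epsilon$, and (C3) fails. By the zero–one law, the limit superior is positive a.s.

If instead $\phi_n\uparrow\infty$ with $\phi_n/\phi_{n-1}\le1+\beta/(4n)$, then $\rho_n$ is bounded and admissible in Theorem 3. By (8), $\tau_\epsilon(D_j)/\log j\to\infty$. Hence $X_n:=|x_n|/\sqrt{\beta_n\log(n+2)}$ is $o(\phi_n)$ a.s.

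Suppose that $A=\{\limsup X_n=\infty\}$ has positive probability. Choose $1=n_1<n_2<\cdots$ with
$$\mathbb P\Big(A\cap\Big\{\max_{n_i\le n<n_{i+1}}X_n<i\Big\}\Big)\le2^{-i}.$$
Set $\phi_0=1$ and $\phi_n=\min\{i,(1+\beta/(4n))\phi_{n-1}\}$ for $n_i\le n<n_{i+1}$. This sequence is of the kind just considered. Yet the Borel–Cantelli lemma gives $\limsup X_n/\phi_n\ge1$ a.s. on $A$, a contradiction.

*Statement 3.* Since $q_k\to0$, we have $q_kL^2\le L-1$ and $Lb_k<1$ for large $k$. If $x_k>0$ and $w_k\ge-Lx_k$ in (9), then
$$w_{k+1}\ge-\big(L-s_k(L-1)\big)x_k\ge-L(1-Lb_k)x_k,\qquad x_{k+1}\ge(1-Lb_k)x_k.$$
So both inequalities persist. They hold initially for $G(\cdot,k)$. For a fixed large $k$, therefore,
$$\sqrt{V_n}\ge G(n,k)\ge\eta_k\prod_{k<i<n}(1-Lb_i)\ge cn^{-La/\omega}.$$
Since $z_n\to\Delta$ a.s., Statement 2 of Theorem 1 finishes the proof. ∎

### 3.5 Comparison with the Literature on Stochastic Momentum Methods

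We first note that Theorem 1 is not tied to the crawling model.

**Proposition 10.** *Let $f$ be a strongly convex quadratic on $\mathbb R^D$ with minimizer $z_*$. With deterministic initial values, $\eta_k>0$, and $\zeta_{k,i}\in\mathbb R$, consider*
$$z_{k+1}=z_k+\eta_k[-\nabla f(z_k)+M_{k+1}]+\sum_{i=1}^r\zeta_{k,i}(z_{k-i+1}-z_{k-i}).$$
*Suppose that the $M_{k+1}$ are martingale differences with $\|M_{k+1}\|\le C(1+\|z_k-z_*\|)$. Suppose also that $\mathbb E[M_{k+1}M_{k+1}^\top|\mathcal F_k]\succeq cI$ whenever $\|z_k-z_*\|\le c$. Then $\{\|z_n-z_*\|=o(\rho_n)\}$ has probability one if (C1) and (C2) hold for the scalar impulse response of every Hessian eigenvalue. Otherwise, it has probability zero.*

*Proof.* Work in an orthonormal eigenbasis. In each coordinate, (2) holds, (S) holds with $r+1$ consecutive responses, and Proposition 12 applies with $d=r+1$.

For sufficiency, use $y_k=M^{(i)}_{k+1}\mathbf 1\{1+\|z_k-z_*\|\le R\}/(CR)$ in coordinate $i$, together with a union bound. The boundedness induction works with $R=2+2\bar\rho\sup_n\|F_N(n)\|$ and $4C_dC\sqrt D\,\bar\rho\,\epsilon\le1/2$.

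For necessity, take $y_k$ to be a fixed small multiple of $M^{(i)}_{k+1}$ when $\|z_k-z_*\|\le c$, and an independent random sign otherwise, enlarging the filtration accordingly. Then (4) holds for some $v>0$. The rest of the proof is unchanged. ∎

The results closest to [1] are those of Deb and Bhatnagar [5], who carry its stepsize decomposition over to gradient temporal-difference learning under square summability. Sebbouh, Gower, and Defazio [6] treat convex objectives through a transformed stepsize, assumed decreasing; our $\theta_k$ in (R1) and (R2) is of the same kind. Liu and Yuan [2] fix the momentum. Vidyasagar [4] lets it vary slowly while staying away from one. Jin et al. [3] identify the summability condition needed for a guarantee that is uniform over a class of noises, again with fixed momentum.

Momentum tending to one is studied in [7–9] under structural assumptions on the schedule. Parts of Theorem 8 have counterparts there and in [2, 3]. Barakat et al. [8] also allow stepsizes of order $o(1/\log n)$, a scale familiar from ordinary stochastic approximation [10], but then assume that the iterates are bounded. Most of these papers cover non-quadratic objectives and unbounded noise, which we do not. What we add is an exact answer for every schedule, with stability as a conclusion.

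Several ideas in the proofs have earlier sources. The closest precedent for Theorem 1 is the work of Buldygin and Solntsev [11] on block criteria for operator-normed sums of independent vectors; see [12] for results on martingale differences. Our noise depends on the iterate, so both directions need further argument. Series tests built from exponential bounds go back to Prokhorov and Nagaev [13], and $\ell$ reflects Montgomery-Smith's description of Rademacher tails [14]. Induction on dimension, used in the Appendix, appears in the study of least squares in [15].

To our knowledge, the continuous-time counterpart of $\kappa_*$, for $\ddot w+\dot w+q(t)w=0$, goes back to Levin [16]. Norms built from trajectories are standard for switched linear systems. The cross term in $\mathcal E_k$ is a classical device that is also used in [7].

## 4 Conclusion and Future Work

Almost sure convergence of the SAM estimator, at any prescribed rate, is decided by a deterministic test that applies to every schedule. In three broad regimes, the test reduces to one explicit series. The ratio of the two stepsizes needs no regularity below $\kappa_*$, whereas above $\kappa_*$ even monotone schedules can fail.

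Two questions remain open here. One is to find the analogue of $\kappa_*$ for non-quadratic objectives. The other is to allow stepsizes and crawl rates that depend on past observations.

## Appendix: A Maximal Inequality for Linear Recursions

The first result is deterministic. It controls a recursion of order $d$ through $d$ families of disjoint blocks.

**Proposition 11.** *Let $J$ be a possibly infinite interval of nonnegative integers. For $k\in J$, let $(g_k(n))_{n>k}$ be a real sequence tending to zero. Let $E_m$ be the span of the restrictions to $[m,\infty)$ of the $g_k$ with $k<m$, and suppose that $\dim E_m\le d$ for all $m$.*

*Then there are $d$ families of pairs $(S,n_S)$, where $S\subset J$ is a finite interval, $n_S>\max S$, and the intervals within each family are disjoint, with the following property. Suppose that real numbers $y_k$ and $\epsilon>0$ satisfy*

- *i.) $|g_k(n)y_k|\le\epsilon$ for all $k\in J$ and $n>k$;*
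- *ii.) $|\sum_{k\in S'}g_k(n_S)y_k|\le\epsilon$ for every pair and every subinterval $S'\subset S$.*

*Then $P_m(n):=\sum_{k\in J,\,k<m}g_k(n)y_k$ satisfies $|P_m(n)|\le C_d\epsilon$ for all $m\le n$. Here $C_0=0$ and $C_d=9(C_{d-1}+1)$.*

*Proof.* We use induction on $d$; the case $d=0$ is trivial. Write $\|f\|_m=\sup_{n\ge m}|f(n)|$. Let $m_0=\min J$, and let $m_{j+1}$ be the least $l>m_j$ such that
$$\|f\|_l\le\tfrac12\|f\|_{m_j}\quad\text{for all }f\in E_{m_j}.$$
Such an $l$ exists because $E_{m_j}$ is a finite-dimensional space of sequences tending to zero.

Put $n_j=m_{j+1}-1$ and $S_j=J\cap[m_j,n_j)$. The pairs $(S_j,n_j)$ with $S_j$ nonempty form the first family. For such a $j$, minimality of $m_{j+1}$ gives $f\in E_{m_j}$ with $\|f\|_{m_j}=1$ and $|f(n_j)|>1/2$. Define
$$\tilde g_k(n)=g_k(n)-g_k(n_j)\frac{f(n)}{f(n_j)},\qquad k\in S_j,\ n>k.$$
For $m_j\le m\le n_j$, the corresponding space $\tilde E_m$ lies in $\{h\in E_m:h(n_j)=0\}$. This is a proper subspace of $E_m$, since it excludes the restriction of $f$. For $m>n_j$, $\tilde E_m$ consists of restrictions of elements of $\tilde E_{n_j}$. So $\dim\tilde E_m\le d-1$ for all $m$.

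The induction hypothesis now provides $d-1$ families inside $S_j$. Merging these over $j$ gives the remaining families. None of these choices depends on $y$ or $\epsilon$.

Assume i.) and ii.). Since $|f(n)/f(n_j)|\le2$, both conditions hold for the $\tilde g_k$ with $3\epsilon$ in place of $\epsilon$. Hence
$$\|P_m-P_{m_j}\|_m\le3C_{d-1}\epsilon+2\epsilon\qquad(m_j\le m\le n_j).$$
This is trivially true when $S_j$ is empty. The single term $k=n_j$ adds at most $\epsilon$. Thus, with $\epsilon'=3(C_{d-1}+1)\epsilon$,
$$\|P_m-P_{m_j}\|_m\le\epsilon'\qquad(m_j\le m\le m_{j+1}).$$
As $P_{m_j}\in E_{m_j}$, we get $\|P_{m_{j+1}}\|_{m_{j+1}}\le\frac12\|P_{m_j}\|_{m_j}+\epsilon'$. Starting from $P_{m_0}=0$, this gives $\|P_{m_j}\|_{m_j}\le2\epsilon'$ for all $j$. Therefore $\|P_m\|_m\le3\epsilon'=C_d\epsilon$ for all $m$. ∎

**Proposition 12.** *Let $g(n,k)=G(n,k)/\rho_n$, where $G$ is the impulse response of a scalar linear recursion of order $d$. Assume (C1) and (C2), and let $\epsilon\in(0,1]$. There are numbers $\delta_N(\epsilon)\to0$ such that*
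$$\mathbb P\Big(\sup_n\Big|\sum_{k\ge N}g(n,k)y_k\Big|>4C_d\epsilon\Big)\le\delta_N(\epsilon)$$
*for every martingale difference sequence with $|y_k|\le1$. For SAM, $d=2$ and $4C_2=360$.*

*Proof.* The values of a free solution on $[m,\infty)$ depend linearly on its $d$-dimensional state at time $m$. Together with (C1), this shows that Proposition 11 applies to $g_k=g(\cdot,k)$. Let $\mathcal P$ be the resulting collection of pairs, and set $y_k=0$ for $k<N$. We verify i.) and ii.) with $4\epsilon$ in place of $\epsilon$.

Applying (C2) to the partition into singletons gives $\Psi_{\{k\}}(1)\to0$. Hence $\sup_n|g(n,k)|\to0$ as $k\to\infty$, and i.) holds for large $N$.

For real $u$, we have $\mathbb E[e^{uy_k}|\mathcal F_k]\le\cosh u\le e^{\min\{|u|,u^2\}}$. Fix $(S,n_S)\in\mathcal P$ and a finite $t\le T_\epsilon(S)$. The maximal inequality for nonnegative supermartingales gives
$$\mathbb P\Big(\max_l\Big|\sum_{k\in S,\,k\le l}g(n_S,k)y_k\Big|>2\epsilon\Big)\le2e^{-2\epsilon t+t\Psi_S(t)}\le2e^{-\epsilon t}.$$
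A sum over a subinterval is a difference of two such partial sums. So ii.) fails with probability at most
$$2\sum_{(S,n_S)\in\mathcal P,\ \max S\ge N}e^{-\epsilon T_\epsilon(S)}.$$
Since $\Psi_S(t/\epsilon)\le\Psi_S(t)/\epsilon$, we have $\epsilon T_\epsilon(S)\ge T_{\epsilon^2}(S)$. Each of the $d$ families extends to a partition by adding singletons. By (C2), the last display is therefore the tail of a convergent series. We take it as $\delta_N(\epsilon)$ for large $N$, and set $\delta_N(\epsilon)=1$ otherwise. ∎
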